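# Deep Generative Models for Multiplex Networks with More Communities than Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplex network data consist of many networks on one set of $p$ nodes. The deep generative model of Zhou, Gu and Dunson explains such data through layers of overlapping communities, and their identifiability theory allows at most $p/2$ communities above the observed nodes. We ask how many can be identified, and show that for all large $p$ the answer is exactly $\binom p2-1$. One latent layer supports fewer than $p$ communities, two attain the maximum, and further layers cannot raise it. Almost all membership matrices are generically identifiable up to within $O(p\log p)$ communities of the maximum, without pure nodes. Beyond the maximum, the memberships and the between-community parameters can still be identified for exponentially many communities.

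## 1 Introduction

In a multiplex network study, each individual contributes a network on a common set of nodes, such as a set of brain regions. Zhou, Gu and Dunson (2024) model these data hierarchically. Nodes belong to overlapping communities, and each individual has a latent network on the communities. That network is in turn generated from a further layer of communities. They require the layers to narrow toward the top, and their identifiability theorems require the width to halve at every step.

Overlapping communities need not be fewer than the nodes, since a brain region can take part in many circuits and a person in many circles. We therefore ask whether the pyramid shape is needed: *how many overlapping communities can be identified from networks on $p$ nodes?*

Identifiability results for overlapping community models usually give each community a pure node, meaning a node that belongs to no other community (Kaufmann et al., 2018; Jin et al., 2023; Park and Arroyo, 2026). This allows at most $p$ communities. Results for discrete latent layers usually follow Allman et al. (2009) in applying the theorem of Kruskal (1977), and need at least twice as many children as latent variables (Gu and Dunson, 2023; Lee and Gu, 2025a,b; Feldman and Gu, 2026; Zhang et al., 2026). Lin and Xu (2026) remove pure nodes for Boolean factor models, and Anandkumar et al. (2015) identify topic models with more topics than words. Neither result applies to logistic edges whose weights are tied through the memberships. For the present model, the best published bound known to us remains $p/2$.

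Zhou et al. (2024) also give a necessary rank condition, which caps the number of communities at $\binom p2-1$. We prove that this condition is sufficient for a large class of three-layer models, and that the cap is attained. The comparison is against all membership matrices of the same size for the observed nodes. We also show that the cap arises only from the intercept and the within-community parameters. All other parameters can be identified with as many as $1.04^p$ communities.

In this regime there are more latent networks than observable ones, so the layers cannot be inverted one at a time. We instead study the local correspondence between two parameterizations that would exist if identifiability failed. Tangent space arguments for identifiability are familiar from secant varieties (Casarotti and Mella, 2023). Our rank computation borrows the use of codes and threshold regions from Catalisano et al. (2002), Draisma (2008) and Cueto et al. (2010). The main new step finds a curve of distributions that both parameterizations must share, and follows it until the latent network is almost empty.

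Section 2 describes the model, Section 3 states the results, and Section 4 discusses their limits. Proofs are in the Supplementary Material.

**Notations.** We write $[k]=\{1,\dots,k\}$ and let $\langle k\rangle$ be the set of pairs in $[k]$. Binary vectors are identified with sets, and graphs on $[k]$ with elements of $\{0,1\}^{\langle k\rangle}$. The entrywise product is $*$, and $J$ is the all-ones matrix. We let $v(\eta)$ be the probability vector of independent Bernoulli variables with logits $\eta$.

## 2 The Model with Unrestricted Widths

Layer $k\in\{0,\dots,K\}$ has $p_k$ nodes and a random adjacency matrix $X_k$ with unit diagonal. Only $X_K$ is observed. The top matrix $X_0$ has an arbitrary strictly positive distribution $\nu$. Given $X_{k-1}$, the edges of $X_k$ are independent, with
$$
\operatorname{logit}\mathbb P(X_{k,i,j}=1\mid X_{k-1})=C_k+a_{k,i}^\top(\Gamma_k*X_{k-1})\,a_{k,j}.
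$$
Here $a_{k,i}^\top$ is row $i$ of the connection matrix $A_k\in\{0,1\}^{p_k\times p_{k-1}}$, whose columns are the communities. The intercept $C_k$ is real, and $\Gamma_k$ is symmetric with positive entries. Let $A=(A_k)$, and let $\mathcal T_0$ be the space of all $\Theta=(\nu,(C_k,\Gamma_k)_k)$. This is the model of Zhou et al. (2024), without their restriction $p_k\ge p_{k-1}$.

For sets $a,a'$, let $B(a,a')$ be the weighted graph giving the pair $(i,j)$ the weight $a_ia'_j+a'_ia_j\in\{0,1,2\}$. Let $B_k$ be the matrix with one such column for each pair of columns of $A_k$. Let $D_k$ be the $\binom{p_k}2\times(p_{k-1}+1)$ matrix with rows $(1,\ a_{k,i}^\top*a_{k,j}^\top)$. Write $\gamma_k$ and $\delta_k$ for the vectors of diagonal and off-diagonal entries of $\Gamma_k$. The logits of layer $k$, given the graph $x$ in layer $k-1$, are then
$$
\eta_k(x)=b_k+B_k(\delta_k*x),\qquad b_k=D_k\binom{C_k}{\gamma_k}. \tag{1}
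$$

## 3 Theoretical Properties

Permuting the nodes within latent layers does not change the law of $X_K$. We call such a permutation a *relabeling*.

**Definition 1 (Generic Identifiability).** A parameter $(A,\Theta)$ is *identifiable* in a space $\mathcal R$ if every parameter in $\mathcal R$ with the same law of $X_K$ is a relabeling of it. We call $A$ *generically identifiable* in $\mathcal R$ if this holds for Lebesgue-almost every $\Theta\in\mathcal T_0$.

There are two simple obstructions. The first is the necessary condition of Zhou et al. (2024).

**Proposition 1.** *Even when $A$ is known, generic identifiability fails in each of these cases:*

1. *$\operatorname{rank}D_K<p_{K-1}+1$, which always holds if $p_{K-1}\ge\binom{p_K}2$;*
2. *$K=1$ and $p_0\ge p_1$.*

We therefore take $K=2$. Fix an odd integer $S\ge5$. Let $\mathcal A^S$ be the set of all $(A_1,A_2)$ in which every row of $A_1$ has exactly $S$ ones. This places no restriction on $A_2$. The following conditions are imposed only on the true matrices.

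**Definition 2 (Class $\mathcal A_\star$).** The class $\mathcal A_\star$ consists of those $A\in\mathcal A^S$ for which:

- **(C1)** every column of $A_2$ has at least three elements, and none is contained in the union of two others;
- **(C2)** any two columns of $A_1$ share at least two elements, and some set $R$ of $2p_0$ rows of $A_1$ splits into two square matrices with odd determinants;
- **(C3)** the submatrix $A_{2,R}$ of the columns of $A_2$ indexed by $R$ satisfies $\|A_{2,R}u\|_1\ge(2p_0+2\sqrt{p_2})\|u\|_1$ for all $u$.

Condition (C1) says that the communities form a cover-free family (Erdős et al., 1982). Condition (C3) bounds an $\ell_1$ condition number, as in topic modeling (Arora et al., 2012), and concerns only $2p_0$ of the communities.

**Theorem 1 (Generic Identifiability).** *Let $2^{\binom{p_0}2}\ge4p_1^2$ and $A\in\mathcal A_\star$. Suppose that $\operatorname{rank}D_2=\min\{p_1+1,\binom{p_2}2\}$. For almost every $\Theta$, each $(\tilde A,\tilde\Theta)\in\mathcal A^S\times\mathcal T_0$ with the same observed law satisfies, after relabeling,*
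$$
\tilde A=A,\quad\tilde\nu=\nu,\quad\tilde C_1=C_1,\quad\tilde\Gamma_1=\Gamma_1,\quad\tilde\delta_2=\delta_2,\quad\tilde b_2=b_2. \tag{2}
$$

Together with Proposition 1, this shows that for these widths, $A\in\mathcal A_\star$ is generically identifiable in $\mathcal A^S\times\mathcal T_0$ **if and only if** $\operatorname{rank}D_2=p_1+1$. The width condition asks for only $p_0=2\sqrt{\log_2p_1}+O(1)$ top communities.

The next theorem shows that the hypotheses hold for almost all connection matrices.

**Theorem 2 (Typical Connection Matrices).** *Let $p=p_2\to\infty$ and $p_1\to\infty$, with $p_1\le1.04^p$. Let $p_0$ be the least integer with $2^{\binom{p_0}2}\ge4p_1^2$, and draw $A$ uniformly from $\mathcal A^S$. With probability tending to one, $A\in\mathcal A_\star$ and:*

1. *if $p_1\le\binom p2-100p\log p$, then $A$ is generically identifiable in $\mathcal A^S\times\mathcal T_0$;*
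2. *if $p_1\ge\binom p2+100p\log p$, then the conclusion of Theorem 1 holds.*

In the second case, $(C_2,\gamma_2)$ is determined only through $b_2$. By (1), the joint law of all three layers is still identified.

**Theorem 3 (Maximal Number of Communities).** *For every sufficiently large $p$, there is a three-layer model with $p_2=p$, $p_1=\binom p2-1$ and $p_0=O(\sqrt{\log p})$ whose connection matrices are generically identifiable in $\mathcal A^S\times\mathcal T_0$. No model of any depth with $p_K=p$ and larger $p_{K-1}$ is generically identifiable.*

Doob's (1949) argument gives the corresponding Bayesian statement.

**Corollary 1 (Posterior Consistency).** *Let $A$ satisfy the hypotheses of Theorem 1. Take a prior on $\mathcal A^S\times\mathcal T_0$ with a positive density. For almost every $\Theta$, the posterior probability of the relabelings of $A$ tends to one almost surely as the number of independent networks grows.*

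## 4 Discussion

The pyramid shape is not needed for identifiability. With two latent layers, the communities can greatly outnumber the nodes.

Several questions remain. First, our comparison fixes the widths and the common row sum $S$ of $A_1$. The proof needs $S$ odd and at least five, so it does not cover the values $S\le2$ used in the data analysis of Zhou et al. (2024). Second, we treat only one widening layer. Third, the base $1.04$ is not optimized, and the evident upper bound is $2$. Finally, we give neither an efficient estimator nor a bound on the number of networks required.

## References

Abbe, E., Shpilka, A., and Wigderson, A. (2015). Reed–Muller codes for random erasures and errors. *IEEE Transactions on Information Theory*, 61.

Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37.

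Anandkumar, A., Hsu, D., Janzamin, M., and Kakade, S. (2015). When are overcomplete topic models identifiable? *Journal of Machine Learning Research*, 16.

Arora, S., Ge, R., and Moitra, A. (2012). Learning topic models: Going beyond SVD. *Proceedings of FOCS*.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Casarotti, A. and Mella, M. (2023). From non-defectivity to identifiability. *Journal of the European Mathematical Society*, 25.

Catalisano, M. V., Geramita, A. V., and Gimigliano, A. (2002). Ranks of tensors, secant varieties of Segre varieties and fat points. *Linear Algebra and Its Applications*, 355.

Cueto, M. A., Morton, J., and Sturmfels, B. (2010). Geometry of the restricted Boltzmann machine. *Contemporary Mathematics*, 516.

Doob, J. L. (1949). Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*.

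Draisma, J. (2008). A tropical approach to secant dimensions. *Journal of Pure and Applied Algebra*, 212.

Erdős, P., Frankl, P., and Füredi, Z. (1982). Families of finite sets in which no set is covered by the union of two others. *Journal of Combinatorial Theory, Series A*, 33.

Feldman, J. and Gu, Y. (2026). Identifiable Bayesian deep generative copulas with unknown layer widths for data with arbitrary marginal distributions. arXiv:2605.27523.

Gu, Y. and Dunson, D. B. (2023). Bayesian pyramids: Identifiable multilayer discrete latent structure models for discrete data. *Journal of the Royal Statistical Society, Series B*, 85.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56.

Jin, J., Ke, Z. T., and Luo, S. (2023). Mixed membership estimation for social networks. *Journal of Econometrics*.

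Kaufmann, E., Bonald, T., and Lelarge, M. (2018). A spectral algorithm with additive clustering for the recovery of overlapping communities in networks. *Theoretical Computer Science*, 742.

Kruskal, J. B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions. *Linear Algebra and Its Applications*, 18.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lee, S. and Gu, Y. (2025a). Deep discrete encoders: Identifiable deep generative models for rich data with discrete latent layers. arXiv:2501.01414.

Lee, S. and Gu, Y. (2025b). On theoretical identifiability of discrete latent causal graphical models. arXiv:2505.18410.

Lin, M. and Xu, G. (2026). Characterizing identifiability in Boolean factor models. arXiv:2610.02682.

Park, T. and Arroyo, J. (2026). Identifiability and spectral estimation of mixed memberships in heterogeneous multilayer networks. arXiv:2611.17545.

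Zhang, W., Wang, Y., and Gu, Y. (2026). Discrete causal representation learning. arXiv:2603.25017.

Zhou, Y., Gu, Y., and Dunson, D. B. (2024). Bayesian deep generative models for multiplex networks with multiscale overlapping clusters. arXiv:2405.20936.

# Supplementary Material

## A Identifiability Theory

### A.1 Mixture Components and Their Tangent Vectors

Sections A.1–A.3 assume the hypotheses of Theorem 1. Put $p=p_2$ and $n=2^{\binom{p_0}2}$. Edges of the top, middle and observed layers are denoted by $g$, $f$ and $\ell$. Top graphs are denoted by $x$ and observed graphs by $y$.

Define
$$
F(\alpha,b,\delta)=\mathbb E_{X\sim v(\alpha)}\,v\big(b+B_2(\delta*X)\big),\qquad Q_x=F(\eta_1(x),b_2,\delta_2).
$$
The observed law is $P=\sum_x\nu_xQ_x$. The components $Q_x$ depend on $\theta=(C_1,\Gamma_1,b_2,\delta_2)$, where $b_2$ lies in the column space of $D_2$. They are analytic on the whole vector space of such $\theta$. Since $p_1\ge2p_0\ge10$, this space has dimension
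$$
q\le2+\tbinom{p_0+1}2+\tbinom{p_1+1}2<p_1^2.
$$

**Lemma 1.** *For almost every $\theta$, the vectors $F$, $\partial F/\partial\alpha_f$, $\partial F/\partial b_\ell$ and $\partial F/\partial\delta_f$, evaluated at $(\eta_1(x),b_2,\delta_2)$, are jointly linearly independent over all $x,f,\ell$.*

The triple $(\eta_1(x),b_2,\delta_2)$ is linear in $\theta$. For a direction $\dot\theta$, let $Z(\dot\theta)$ be the set of $x$ for which its derivative in that direction vanishes. Wherever Lemma 1 holds,
$$
\sum_x\big(c_xQ_x+c'_x\,dQ_x[\dot\theta]\big)=0\quad\Longrightarrow\quad c=0\ \text{ and }\ \operatorname{supp}c'\subseteq Z(\dot\theta). \tag{3}
$$
Let $\xi$ be the direction with $\dot C_1=S^2$, $\dot\Gamma_1=-J$, $\dot b_2=0$ and $\dot\delta_2=0$. Write $\mathbf 1$ for the complete graph.

**Lemma 2.** *For every $A\in\mathcal A^S$, the direction $\xi$ leaves $Q_{\mathbf 1}$ unchanged. Under (C2), a symmetric matrix $U$ is determined by the off-diagonal entries of $A_1UA_1^\top$. Moreover, if $\dot\theta\ne0$ and $Z(\dot\theta)\neq\varnothing$, then one of the following holds:*

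- *$Z(\dot\theta)=\{\mathbf 1\}$ and $\dot\theta$ is a multiple of $\xi$;*
- *only $\delta_1$ moves, and $Z(\dot\theta)=\{x:\dot\delta_1*x=0\}$.*

**Lemma 3.** *Let $a\ne a'$ be sets with at least three elements each. If arbitrary sets $\tilde a,\tilde a'$ satisfy $B(\tilde a,\tilde a')=cB(a,a')$ with $c>0$, then $c=1$ and $\{\tilde a,\tilde a'\}=\{a,a'\}$.*

Let $z(y)=B_2^\top y$, and let the graph $G_f$ be the support of column $f$ of $B_2$. Its vertex set $V_f$ is the union of the two communities in $f$. By (C1), $G_f$ has minimum degree at least two on $V_f$, and
$$
\text{an edge set that covers }V_f\text{ lies in no }G_{f'}\text{ with }f'\ne f. \tag{4}
$$
For a set $\Sigma$ of observed edges, define the mixed difference
$$
\Delta_\Sigma u(y)=\sum_{\Sigma'\subseteq\Sigma}(-1)^{|\Sigma\setminus\Sigma'|}\,u\big((y\setminus\Sigma)\cup\Sigma'\big).
$$
It annihilates every function of $z_f$ unless $\Sigma\subseteq G_f$. It also satisfies
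$$
\Delta_\Sigma e^{tz_f}(y)=e^{tz_f(y\setminus\Sigma)}\prod_{\ell\in\Sigma}\big(e^{tB_{2,\ell,f}}-1\big). \tag{5}
$$

### A.2 Proof of Theorem 1

Suppose that the conclusion fails on a set of positive measure. Since $\mathcal A^S$ is finite, we may fix a single competitor $\tilde A$. Tildes denote its objects.

**Step 1: a local correspondence.** Let $\Omega$ be the set of $(\nu,\theta)$ with $\nu$ in the open simplex and $\Gamma_1,\delta_2$ positive. The map $\mathcal T_0\to\Omega$ is the restriction of a linear surjection, so preimages of null sets are null.

Express $b_2$ in a basis of columns of $D_2$, and exponentiate all coordinates of $\theta$. Do the same for $\tilde\theta$. Then $P$ and $\tilde P$ are rational maps. The pairs in $\Omega\times\tilde\Omega$ that have $P=\tilde P$ but violate (2) under every relabeling form a semialgebraic set. Its projection to $\Omega$ has positive measure, and hence has interior.

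A semialgebraic relation admits a semialgebraic selection, and a semialgebraic map is analytic off a set of lower dimension (Bochnak et al., 1998). We obtain an analytic map $\phi$ on an open subset of $\Omega$ such that $\tilde P\circ\phi=P$ and (2) fails at every point. Shrink this subset so that Lemma 1 holds throughout.

By (3) and Lemma 2, $dP$ is injective, and hence so is $d\phi$. Since $D_2$ has maximal rank, $\dim\tilde\Omega\le\dim\Omega$. Thus $\phi$ is a local diffeomorphism and $d\tilde P$ is injective. In particular, the probability vectors $\tilde Q_x$ are linearly independent, and $\tilde B_1,\tilde B_2$ have no zero columns. We now regard $(\nu,\theta)$ as a function of $(\tilde\nu,\tilde\theta)$ on a product of small balls.

**Step 2: $\theta$ does not depend on $\tilde\nu$.** Suppose that $\partial_u\theta\ne0$ at some point, for a direction $u$ of $\tilde\nu$. Let $W$ be the space of directions $u'$ of $\tilde\nu$ with $\partial_{u'}\theta=0$ and $\partial_{u'}\partial_u\theta=0$ at that point. Then $\dim W\ge n-1-2q$. Since $\tilde P$ is linear in $\tilde\nu$, every $u'\in W$ satisfies
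$$
0=\partial_{u'}\partial_uP=\sum_x\Big((\partial_{u'}\partial_u\nu_x)Q_x+(\partial_{u'}\nu_x)\,dQ_x[\partial_u\theta]\Big).
$$
By (3), $\partial_{u'}\nu$ is supported on $Z(\partial_u\theta)$, which has at most $n/2$ elements by Lemma 2. The entries of $\partial_{u'}\nu$ sum to zero, and $u'\mapsto\partial_{u'}\nu$ is injective on $W$. Hence $n-1-2q\le n/2-1$. This gives $n\le4q<4p_1^2$, a contradiction.

So $\tilde\theta\mapsto\theta$ is itself a local diffeomorphism. Varying $\tilde\nu$ shows that every $\tilde Q_{x'}$ lies in the span of the $Q_x$. Therefore
$$
\tilde Q_{x'}=\sum_xM_{x,x'}Q_x
$$
for an invertible matrix $M$ that is analytic in $\tilde\theta$.

**Step 3: a shared curve.** If a direction of $\tilde\theta$ leaves $\tilde Q_{x'}$ unchanged and corresponds to $\dot\theta$, then (3) shows that column $x'$ of $M$ is supported on $Z(\dot\theta)$.

The direction $\partial/\partial\tilde\delta_{1,g}$ leaves unchanged the $n/2$ independent vectors $\tilde Q_{x'}$ with $x'_g=0$. Its set $Z(\dot\theta)$ therefore has at least $n/2$ elements. By Lemma 2, it corresponds to a multiple of $\partial/\partial\delta_{1,\rho(g)}$ for some top edge $\rho(g)$. The map $\rho$ is a bijection because the differential is invertible, and it is constant on our neighborhood by continuity.

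It follows that $M_{x,x'}=0$ unless $x\subseteq\rho(x')$. Since all the vectors are probability vectors,
$$
\tilde Q_\varnothing=Q_\varnothing,\qquad\tilde Q_{\{g\}}\in\operatorname{span}\big(Q_\varnothing,Q_{\{\rho(g)\}}\big). \tag{6}
$$
Invertibility of $M$ also gives $M_{\mathbf 1,\mathbf 1}\ne0$. The direction $\tilde\xi$ leaves $\tilde Q_{\mathbf 1}$ unchanged, so its set $Z(\dot\theta)$ contains $\mathbf 1$. By Lemma 2, $\tilde\xi$ corresponds at every point to a nonzero multiple of $\xi$.

Fix a corresponding pair $\theta,\tilde\theta$. Near this pair, the line $\tilde\theta+\tilde s\tilde\xi$ corresponds to the line $\theta+s\xi$. Along the latter, $b_1$ becomes $b_1+sw$, where
$$
w_{(i,j)}=S^2-a_{1,i}^\top a_{1,j}\in[S^2-S,\ S^2]. \tag{7}
$$
The same bounds hold for $\tilde w$. Put $H(s)=F(b_1+sw,b_2,\delta_2)$ for all real $s$, and define $\tilde H$ likewise. By (6), $H(s)=\tilde H(\tilde s)$ near $s=\tilde s=0$.

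**Step 4: continuation to the empty latent network.** Let $\mu(s)$ and $\tilde\mu(\tilde s)$ be the expected numbers of observed edges under $H(s)$ and $\tilde H(\tilde s)$. Both are analytic with positive derivative on $\mathbb R$, because $w,\tilde w,\delta_2,\tilde\delta_2$ are positive. Hence $\tilde s=\tilde\mu^{-1}(\mu(s))$ extends analytically for as long as $\mu(s)$ stays in the range of $\tilde\mu$. The identity $H(s)=\tilde H(\tilde s)$ extends with it. At the lower end of this interval, at least one of $s,\tilde s$ tends to $-\infty$. The corresponding law tends to the product measure $v(b_2)$ or $v(\tilde b_2)$.

Neither curve is a product measure at a finite argument. To see this, take two edges in one graph $G_f$. Their conditional probabilities are increasing functions of the independent middle edges, and are strictly increasing in edge $f$. Conditional on that edge, their covariance is nonnegative, since increasing functions of independent variables are nonnegatively correlated (Harris, 1960). The covariance of their conditional means is positive. So the two edges are correlated under every $H(s)$.

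Since $\tilde H(0)=H(0)$ is not a product measure, some $\tilde G_f$ also has two edges. The same argument then applies to $\tilde H$. Consequently $s$ and $\tilde s$ tend to $-\infty$ together, and $\tilde b_2=b_2$.

**Step 5: the observed layer.** Put $v_0=v(b_2)$ and $\epsilon=\max_fe^{\alpha_f}$. Expand $F$ according to the number of middle edges present, and divide entrywise by $v_0$. For nonempty $\Sigma$, (5) gives
$$
\Delta_\Sigma\frac{F(\alpha,b_2,\delta_2)}{v_0}(\varnothing)=\sum_fc_f\,e^{\alpha_f}\prod_{\ell\in\Sigma}\big(e^{\delta_{2,f}B_{2,\ell,f}}-1\big)+O(\epsilon^2), \tag{8}
$$
where the constants $c_f>0$ do not depend on $\alpha$ or $\Sigma$. Every summand is nonnegative, and summand $f$ is positive exactly when $\Sigma\subseteq G_f$. The competitor has the same form of expansion.

Apply (8) to $H(s)=\tilde H(\tilde s)$ as $s\to-\infty$. Summing over singletons $\Sigma$ gives $\epsilon\asymp\tilde\epsilon$. By (7), every $e^{\alpha_f}$ and $e^{\tilde\alpha_f}$ is at least a constant times $\epsilon^{S/(S-1)}$, which dominates $\epsilon^2$. Thus $\Sigma$ lies in some $G_f$ if and only if it lies in some $\tilde G_{f'}$.

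By (4), the maximal such sets are the $\binom{p_1}2$ distinct graphs $G_f$. Each must therefore equal some $\tilde G_{f'}$, and counting shows that $f\mapsto f'$ is a bijection.

For $\ell\in G_f$, both $G_f$ and $G_f\setminus\{\ell\}$ cover $V_f$. For these two choices of $\Sigma$, only one summand of (8) survives in each model. Taking their ratio and passing to the limit yields
$$
\delta_{2,f}B_{2,\ell,f}=\tilde\delta_{2,f'}\tilde B_{2,\ell,f'}.
$$
By Lemma 3, every pair of columns of $A_2$ is a pair of columns of $\tilde A_2$ with the same strength. After relabeling the middle layer, $\tilde A_2=A_2$ and $\tilde\delta_2=\delta_2$.

**Step 6: the middle intercepts.** Taking $\Sigma=G_f$ in (8) and rescaling gives a linear map $L$ with
$$
L\,F(\alpha,b_2,\delta_2)=(e^{\alpha_f})_f+O(\epsilon^2). \tag{9}
$$
The left side is an analytic function of the odds $(e^{\alpha_f})_f$ near zero, with identity differential. It is therefore injective near zero. Hence $b_1+sw=\tilde b_1+\tilde s\tilde w$ for all sufficiently negative $s$, and by analyticity on the whole interval of continuation. Setting $s=0$ gives $\tilde b_1=b_1$. It follows that $\tilde s=\lambda s$ and $w=\lambda\tilde w$ for some $\lambda>0$.

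The vector $w$ is the off-diagonal part of $A_1(J-I)A_1^\top$, while constant vectors come from multiples of $A_1JA_1^\top$. By Lemma 2, $w$ is not constant. Suppose that $\lambda>1$. The differences $\max w-\min w$ and $\max\tilde w-\min\tilde w$ are integers in $[1,S]$ with ratio $\lambda$, so $\lambda\ge S/(S-1)$. But (7) gives $\lambda=\min w/\min\tilde w<S/(S-1)$. The case $\lambda<1$ is symmetric. Thus $\tilde w=w$ and $\tilde s=s$.

**Step 7: the top layer.** The columns of $A_1$ are distinct by (C2). Each has at least three elements. Otherwise every column would contain the same two elements, which forces $S=p_0$ and $A_1=J$.

Fix $g$. Let $k$ be column $\rho(g)$ of $B_1$, and let $\tilde k$ be column $g$ of $\tilde B_1$. Put $d=\delta_{1,\rho(g)}$ and $\tilde d=\tilde\delta_{1,g}$. By (C2), $k$ takes both values $1$ and $2$. By Step 1, $\tilde k\ne0$.

Write $\alpha=b_1+sw$. By (6), the values of $F(\cdot,b_2,\delta_2)$ at
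$$
\alpha,\qquad\alpha+(d-s)k,\qquad\alpha+(\tilde d-s)\tilde k
$$
are linearly dependent for small $s$. By analyticity this holds for all real $s$. Being probability vectors, they are collinear.

Apply (9) as $s\to-\infty$. All three errors are $O(e^{2(S^2-S-2)s})$, which is $o(e^{S^2s})$ because $S\ge5$. Subtract the first vector from the other two, and divide coordinate $f$ by $e^{\alpha_f}$. We obtain parallel vectors with entries
$$
u_f=e^{(d-s)k_f}-1+o(1),\qquad\tilde u_f=e^{(\tilde d-s)\tilde k_f}-1+o(1).
$$
Write $\tilde u=c(s)u$. If $\max\tilde k=1$, comparing the largest entries gives $|c(s)|\asymp e^s$. Then $|\tilde u_f|\asymp1$ wherever $k_f=1$, which is impossible because each $\tilde u_f$ tends to zero or infinity.

Hence $\max\tilde k=2$ and $|c(s)|\asymp1$. Comparing growth rates now gives $\tilde k=k$. Coordinates with $k_f=1$ and $k_f=2$ give $e^{\tilde d-d}=e^{2(\tilde d-d)}$, so $\tilde d=d$.

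By Lemma 3, $\tilde A_1=A_1$ and $\tilde\delta_1=\delta_1$ after relabeling the top layer. By Lemma 2, $b_1$ determines $S^{-2}C_1J+\operatorname{diag}(\gamma_1)$, and hence $C_1$ and $\gamma_1$. Therefore $\tilde Q_x=Q_x$ for all $x$, and linear independence gives $\tilde\nu=\nu$. This establishes (2), contradicting Step 1. ∎

### A.3 Proof of Auxiliary Lemmas for Theorem 1

The proof of Lemma 1 uses three further lemmas. Let $\mathcal I$ be the set of middle edges with both ends in $R$.

**Lemma 4.** *There are thresholds $\tau_f>0$, $f\in\mathcal I$, with the following property. For each $h\in\{0,1\}^{\mathcal I}$, there is a Hamming ball $\mathcal B_h$ of radius $p$ in $\{0,1\}^{\langle p\rangle}$ on which $(2h_f-1)(z_f(y)-\tau_f)>0$ for all $f\in\mathcal I$.*

*Proof.* Put $\kappa=2p_0+2\sqrt p$. Let $B$ consist of the columns $\mathcal I$ of $B_2$, and let $r_i^\top$ be the rows of $A_{2,R}$. For $u\in\mathbb R^{\mathcal I}$, let $U$ be the symmetric matrix with off-diagonal entries $u$ and zero diagonal. Applying (C3) twice gives
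$$
2\|Bu\|_1=\sum_i\sum_{j\ne i}|r_j^\top Ur_i|\ge(\kappa-1)\sum_i\|Ur_i\|_1\ge2\kappa(\kappa-1)\|u\|_1.
$$
Put $m=\kappa(\kappa-1)/2$, so that $m>|\mathcal I|+2p$. Put $\tau=B^\top\mathbf 1/2$. Comparing support functions shows that $B^\top[0,1]^{\langle p\rangle}$ contains $\tau+[-m,m]^{\mathcal I}$.

Choose a vertex of the polytope $\{y\in[0,1]^{\langle p\rangle}:B^\top y=\tau+m(2h-\mathbf 1)\}$. It has at most $|\mathcal I|$ fractional coordinates. Rounding them to the nearest integer changes each $z_f$ by at most $|\mathcal I|$. Flipping up to $p$ further coordinates changes it by at most $2p$. ∎

**Lemma 5.** *The functions $1$, $y_\ell$, $e^{z_f}$ and $z_fe^{z_f}$, over all $\ell$ and $f$, are linearly independent on every Hamming ball of radius $p$.*

*Proof.* Suppose that an affine function plus $\sum_f(c_f+c'_fz_f)e^{z_f}$ vanishes on the ball. Fix $f$, and take a minimal $\Sigma\subseteq G_f$ covering $V_f$. It is a forest, so $2\le|\Sigma|\le|V_f|-1<|G_f|$. Choose $\ell\in G_f\setminus\Sigma$.

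The subcube through the center with free coordinates $\Sigma\cup\{\ell\}$ lies in the ball. By (4), $\Delta_\Sigma$ removes every term except term $f$. By (5) and its derivative at $t=1$, what remains is a positive multiple of $c_f+c'_f\big(z_f(y\setminus\Sigma)+c\big)$, where $c$ is a constant. This vanishes for both values of $y_\ell$, so $c'_f=c_f=0$. The affine function then vanishes on the ball and is zero. ∎

**Lemma 6.** *Put $\zeta(x)=B_1(\delta_1*x)$ and $E_x(h)=\exp\sum_{f\in\mathcal I}h_f\zeta_f(x)$. For some real $\delta_1$, the functions $E_x(h)$ and $h_fE_x(h)$, over all $x$ and $f\in\mathcal I$, are linearly independent on $\{0,1\}^{\mathcal I}$.*

*Proof.* The relevant minors are entire in $\delta_1$, so it suffices to find one complex value. Set every entry of $\delta_1$ to $\pi\sqrt{-1}$. Then $E_x$ is the character $\chi_{c(x)}(h)=(-1)^{c(x)^\top h}$, where $c(x)$ is the restriction of $B_1x$ to $\mathcal I$, modulo two. Also, $2h_f\chi_c=\chi_c-\chi_{c'}$, where $c'$ is $c$ with coordinate $f$ flipped. Distinct characters are independent, and $c(x)$ is linear over $\mathbb F_2$. It is therefore enough to show that $c(x)$ has at least three ones whenever $x\ne0$.

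Let $A_{1,R}$ consist of the rows $R$ of $A_1$, and let $U$ be the adjacency matrix of $x$ with zero diagonal. The graph $c(x)$ has adjacency matrix $A_{1,R}UA_{1,R}^\top$ modulo two, whose diagonal is zero. By (C2), this matrix is nonzero, and each nonzero column has a one in both blocks of $R$. So $c(x)$ is a nonempty graph with no vertex of degree one, and it has at least three edges. ∎

*Proof of Lemma 1.* By analyticity, it suffices to find one real $\theta$, without sign restrictions. We use two limits. Linear independence is an open condition, and is unaffected by rescaling vectors or coordinates.

Take $b_2=C_2\mathbf 1$. As $C_2\to-\infty$,
$$
e^{-C_2|y|}F(\alpha,C_2\mathbf 1+\beta,\delta)(y)\longrightarrow e^{\beta^\top y}\prod_f\frac{1+e^{\alpha_f+\delta_fz_f(y)}}{1+e^{\alpha_f}},
$$
together with its first derivatives in $(\alpha,\beta,\delta)$. It therefore suffices to prove independence of
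$$
N_x,\qquad y_\ell N_x,\qquad\sigma_{x,f}N_x,\qquad z_f\sigma_{x,f}N_x.
$$
Here $N_x=\prod_f\big(1+e^{\eta_{1,f}(x)+\delta_{2,f}z_f}\big)$, and $\sigma_{x,f}$ is the logistic function evaluated at $\eta_{1,f}(x)+\delta_{2,f}z_f$.

Choose $\delta_1$ as in Lemma 6, and put $\gamma_1=0$ and $C_1=-T$. Set $\delta_{2,f}=T/\tau_f$ for $f\in\mathcal I$, and $\delta_{2,f}=1$ otherwise. Restrict $y$ to the disjoint balls $\mathcal B_h$. On $\mathcal B_h$, as $T\to\infty$,
$$
N_x\prod_{f\in\mathcal I}e^{-Th_f(z_f/\tau_f-1)}\to E_x(h).
$$
Moreover, $\sigma_{x,f}\to h_f$ for $f\in\mathcal I$, and $e^{T-\zeta_f(x)}\sigma_{x,f}\to e^{z_f}$ for $f\notin\mathcal I$. A linear relation among the limiting vectors thus reads, on each $\mathcal B_h$,
$$
\sum_xE_x(h)\Big[c_x+\sum_\ell c_{x,\ell}y_\ell+\sum_{f\in\mathcal I}h_f(c_{x,f}+c'_{x,f}z_f)+\sum_{f\notin\mathcal I}(c_{x,f}+c'_{x,f}z_f)e^{z_f}\Big]=0.
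$$
By Lemma 5, the coefficients of $1$, $y_\ell$, $e^{z_f}$ and $z_fe^{z_f}$ vanish for each $h$. Lemma 6 first gives $c_{x,f}=c'_{x,f}=0$ for $f\notin\mathcal I$. The remaining equations are
$$
\sum_xE_x(h)\Big[c_x+\sum_{f\in\mathcal I}c_{x,f}h_f\Big]=0,\qquad\sum_xE_x(h)\Big[c_{x,\ell}+\sum_{f\in\mathcal I}c'_{x,f}B_{2,\ell,f}h_f\Big]=0.
$$
Since $B_2$ has no zero column, Lemma 6 shows that all coefficients vanish. ∎

*Proof of Lemma 2.* Let $X$ be the adjacency matrix of $x$ with unit diagonal. Because the rows of $A_1$ sum to $S$, the vector $\eta_1(x)$ is the off-diagonal part of
$$
A_1\big(S^{-2}C_1J+\Gamma_1*X\big)A_1^\top.
$$
For $X=J$, this is constant along $\xi$.

Let $M,M'$ be the two invertible blocks in (C2). The off-diagonal entries of $A_1UA_1^\top$ include $MUM'^\top$, which determines $U$. Hence $x\in Z(\dot\theta)$ if and only if $\dot b_2=0$, $\dot\delta_2=0$ and $S^{-2}\dot C_1J+\dot\Gamma_1*X=0$. If $\dot C_1\ne0$, this forces $X=J$ and gives the first alternative. If $\dot C_1=0$, it gives the second. ∎

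*Proof of Lemma 3.* For two distinct nonempty sets, the least positive weight of the associated graph is one. Thus $c=1$ unless $\tilde a=\tilde a'$. In that case, $B(a,a')$ would be a clique with all weights one. Each of $a\setminus a'$, $a'\setminus a$ and $a\cap a'$ would then have at most one element, contradicting $|a|\ge3$.

For both pairs, the union is the set of nonisolated vertices. If weight two occurs, the intersection is the set of endpoints of the edges of weight two. The two set differences are then the classes of mutually nonadjacent vertices in the rest of the union, one of them possibly empty.

If weight two does not occur, both intersections have at most one element. The graph is then complete multipartite, and its parts are the nonempty sets among the two differences and the intersection. Exactly two parts have size at least two, and these must be the differences for both pairs. ∎

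### A.4 Necessary Conditions for Identifiability

*Proof of Proposition 1.* In the first case, moving $(C_K,\gamma_K)$ along the kernel of $D_K$ leaves (1) unchanged. In the second case, $\dim\mathcal T_0\ge2^{\binom{p_0}2}$ exceeds the dimension of the simplex of observed laws. The analytic parameterization has locally constant rank outside a null set, so its fibers have positive dimension there. In both cases, infinitely many parameters give the same law, while there are only finitely many relabelings. ∎

## B Matrices of Class $\mathcal A_\star$

The next lemma controls the rank of $D_2$. Abbe et al. (2015) prove related bounds for random evaluation vectors of polynomials.

**Lemma 7.** *Let $W\subset\mathbb R^{\langle p\rangle}$ have codimension $k\ge1$, and let $a$ be uniform on $\{0,1\}^p$. Then*
$$
\mathbb P\big((a_ia_j)_{i<j}\in W\big)\le(3/4)^{\lceil k/(2p)\rceil}.
$$

*Proof.* Let $\mathcal Z$ be the set of such $a$. Gaussian elimination in $W^\perp$ gives $k$ quadratic forms that vanish on $\mathcal Z$ and have distinct lexicographically leading monomials $a_ia_j$. Regard these monomials as the edges of a graph on $[p]$.

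Reduction by these forms and by $a_i^2-a_i$ expresses every function on $\mathcal Z$ through monomials indexed by independent sets of that graph. Hence $|\mathcal Z|$ is at most the number of independent sets. A maximal matching has at least $\lceil k/(2p)\rceil$ edges, and each of its edges allows only three of its four vertex subsets. ∎

*Proof of Theorem 2.* The rows of $A_1$ are independent uniform $S$-subsets of $[p_0]$. The entries of $A_2$ are independent fair bits, independent of $A_1$.

A given column of $A_2$ lies in the union of two others with probability $(7/8)^p$. Condition (C1) therefore fails with probability at most $p_1^3(7/8)^p+p_1p^22^{-p}$, which tends to zero.

Since $p_0=O(\sqrt{\log p_1})$, every $S$-subset occurs at least twice among the rows of $A_1$ with probability tending to one. For $p_0>S$, differences of these subsets span the even vectors of $\mathbb F_2^{p_0}$. As $S$ is odd, the subsets themselves span the whole space. This gives (C2), with $R$ chosen as a function of $A_1$.

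For a row $r^\top$ of $A_{2,R}$ and $\|u\|_1=1$, symmetry and Khintchine's inequality give $\mathbb E|r^\top u|\ge c\|u\|_2\ge c/\sqrt{2p_0}$, where $c>0$ is absolute. The symmetrization and contraction inequalities (Ledoux and Talagrand, 1991) give
$$
\mathbb E\sup_{\|u\|_1\le1}\Big|\|A_{2,R}u\|_1-\mathbb E\|A_{2,R}u\|_1\Big|\le4\,\mathbb E\Big\|\sum_{i=1}^p\varepsilon_ir_i\Big\|_\infty\le4\sqrt{2p\log(4p_0)},
$$
where the $\varepsilon_i$ are independent random signs. Since $p_0=O(\sqrt p)$, the minimum of $\|A_{2,R}u\|_1$ over $\|u\|_1=1$ is at least a constant times $p^{3/4}$ with probability tending to one. This proves (C3).

Finally, reveal the columns of $D_2$ one at a time after its constant column. While the codimension of their span is at least $20p\log p$, Lemma 7 bounds the probability that a new column fails to raise the rank by $(3/4)^{10\log p}=o(p^{-2})$. With probability tending to one, no such failure occurs. In the first case, this gives full column rank.

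In the second case, $(120+o(1))p\log p$ or more columns remain after this stage. Until the rank is $\binom p2$, each raises it with conditional probability at least $1/4$. A binomial tail bound gives full row rank with probability tending to one. Theorem 1 now applies in both cases. ∎

*Proof of Theorem 3.* Apply the preceding proof with $p_1=p^2$, so that $p_0=O(\sqrt{\log p})$. With probability tending to one, the first $p$ rows of $A_1$ already contain every $S$-subset twice. Choose $R$ among those rows.

For large $p$, we obtain $A\in\mathcal A_\star$ such that $D_2$ has rank $\binom p2$ and its first $p+1$ columns are independent. Extend these to a basis using other columns of $D_2$, and delete the communities that are not used. Exactly $\binom p2-1$ communities remain. Conditions (C1)–(C3) and the width condition persist, and $D_2$ is now invertible. Theorem 1 gives generic identifiability, and Proposition 1 gives maximality. ∎

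## C Posterior Consistency

*Proof of Corollary 1.* Let $\mathcal P$ be the set of observed laws of those $(A,\Theta)$ for which the conclusion of Theorem 1 holds. It is semialgebraic, and hence Borel. By the law of large numbers, the infinite sequence of networks determines the observed law almost surely under the joint distribution of parameter and data. Martingale convergence then shows that the posterior probability of $\{P\in\mathcal P\}$ tends to its indicator.

This indicator equals one at $(A,\Theta)$ for almost every $\Theta$. Every parameter in $\mathcal A^S\times\mathcal T_0$ whose law lies in $\mathcal P$ has connection matrices that are a relabeling of $A$. Since the prior density is positive, Fubini's theorem completes the proof. ∎
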